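\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{A strict saddle can attract a set of full dimension\\ for every step-size between $1/L$ and $2/L$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For almost every step-size, the initializations from which gradient descent converges to a strict saddle form a null set. We determine how far this statement can be strengthened in terms of Hausdorff dimension. For each $d\ge2$ we construct one coercive $C^2$ function on $\R^d$, with an $L$-Lipschitz gradient and three non-degenerate critical points, whose saddle attracts a set of dimension $d-1$ for every step-size up to $1/L$ and a set of dimension $d$ for every step-size in $(1/L,2/L)$. If the Hessian is $\beta$-H\"older, the sharp bound for almost every step-size is $d-\beta$. For every higher order of smoothness we find the sharp bound on the dimension of the set of step-sizes at which a given dimension is exceeded. As a consequence, saddle avoidance can fail on a whole interval of step-sizes for a fixed sampling measure of dimension arbitrarily close to $d$.
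\end{abstract}

\section{Introduction}

Randomly initialized gradient descent is not expected to converge to a strict saddle. For a $C^2$ objective on $\R^d$ with an $L$-Lipschitz gradient and a step-size $\alpha<1/L$, this was proved in \cite{lee16,pp,lee19}. In that range the iteration map is a local diffeomorphism. The proofs therefore show more than probability zero: the bad initializations lie in countably many hypersurfaces.

Schaeffer and McCalla \cite{sm} extended the probability zero statement to $\alpha<2/L$. They assume that the degenerate set, on which $1/\alpha$ is an eigenvalue of the Hessian, is null and contains no saddle. Under this assumption preimages of null sets are null. They also give an example that fails at one specially tuned step-size. Mu\c{s}at and Boumal \cite{mb} showed that every $C^2$ objective has a null degenerate set for almost every $\alpha$, and that strict saddles are then avoided. Their later work \cite{mb2} treats vanishing step-sizes. The preservation of absolutely continuous laws for almost every step-size appears earlier in \cite{bhs}.

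These results leave open whether the hypersurface picture survives beyond $1/L$ once a few unlucky step-sizes are discarded. The question matters for the remark in \cite[Section 4]{sm} that other sampling measures can replace the uniform one. For absolutely continuous measures this is immediate. For singular measures one needs to know how large the null set is.

\textbf{Contributions of this work.}
We show that the hypersurface picture can fail for all step-sizes in $(1/L,2/L)$ at once, and we measure the failure exactly. Let $W_\alpha$ be the set of initializations that converge to a strict saddle.
\begin{itemize}
\item There is a $C^2$ objective with $\dim W_\alpha=d$ for every $\alpha\in(1/L,2/L)$. Thus ``measure zero'' in \cite{sm,mb} cannot be improved to any non-trivial dimension bound, even for a random step-size.
\item If the Hessian is $\beta$-H\"older with $0<\beta<1$, then $\dim W_\alpha\le d-\beta$ for almost every $\alpha$. One such objective has $\dim W_\alpha\ge d-\beta$ for every $\alpha\in(1/L,2/L)$.
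\item For any $\beta>0$ and $d-1\le s<d$, the supremum of $\dim\{\alpha:\dim W_\alpha>s\}$ over objectives of class $C^{2+\beta}$ is $\min\{1,(d-s)/\beta\}$.
\end{itemize}
The main work is in the examples. The upper bound combines the classical cone argument for center-stable sets \cite{hps} with a known Morse--Sard type estimate for level sets \cite{hkk,fkr}; we include short proofs of both. The examples use Whitney's compatibility conditions \cite{whitney} and the method of successive corrections from Alberti's Lusin type theorem \cite{alberti}. Their initializations lie on a H\"older graph of large dimension, of the kind going back to \cite{bu}.

\section{Overview and Examples}

For $f\in C^2(\R^d)$ and $\alpha>0$, gradient descent iterates the map
$$g(x)=x-\alpha\nabla f(x).$$
Throughout, $\dim$ is Hausdorff dimension and $L=\sup\|\nabla^2f\|_2$.

\begin{definition} We use the following terms.
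\begin{itemize}
\item A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. The \emph{stable set} $W_\alpha$ consists of all $x$ for which $g^n(x)$ converges to a strict saddle.
\item The \emph{degenerate set} is $\Sigma_\alpha=\{x:\alpha^{-1}\in\sigma(\nabla^2f(x))\}$, where $\sigma$ denotes the spectrum.
\item Write $\beta=m+\eta$ with $m\ge0$ an integer and $0<\eta\le1$. A function is \emph{$\beta$-smooth} if it is $C^m$ and its derivatives of order $m$ are locally $\eta$-H\"older. We write $f\in C^{2+\beta}$ if $\nabla^2 f$ is $\beta$-smooth.
\item A probability measure $\mu$ has \emph{dimension at least $s$} if for each $t<s$ there is $C_t$ with $\mu(B(x,r))\le C_tr^t$ for all $x$ and all $r\le1$.
\item A \emph{double well} is a coercive $C^2$ function with exactly three critical points, all non-degenerate: two minima and one strict saddle.
\end{itemize}
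\end{definition}

If $\mu$ has dimension at least $s$, then every set of positive $\mu$-measure has dimension at least $s$. This is the mass distribution principle; see \cite{mattila} for it and for Frostman's lemma.

The counterexamples in \cite{sm,mb} send an open set onto the stable manifold in one step. Our first example shows that a single step onto a fixed hyperplane cannot serve many step-sizes.

\begin{example}
Suppose that the target is $\{x_1=0\}$. Away from this hyperplane, its preimage under $g$ is the level set $\{\partial_1f(x)/x_1=1/\alpha\}$ of a $C^1$ function. By the coarea formula, the preimage has dimension at most $d-1$ for almost every $\alpha$.
\end{example}

The next example shows that a chain of steps can be degenerate for many step-sizes at once.

\begin{example}\label{ex:stairs}
Let $d=1$, and suppose that $f'(x)=-e^{j-x}$ on $[j,j+\frac12]$ for $j=0,\dots,n$. For $1<\alpha<\sqrt e$ and small $u$,
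$$g(j+\log\alpha+u)=j+1+\log\alpha+(e^{-u}-1+u).$$
The orbit of $\log \alpha$ meets the curvature $1/\alpha$ at every step, and a deviation $u$ becomes $O(u^2)$. After several steps the iterate has almost forgotten its initialization, while its position records the step-size.
\end{example}

Our construction uses this effect in the plane. The initializations lie on a rough graph $x=N(y)$, and $y$ stays fixed along their orbits. A finite number of degenerate steps reduce the effect of the roughness until $\alpha$ is a differentiable function of the current position, in Whitney's sense. At that point we can prescribe $\partial_xf=x/\alpha$, and the next step lands on the stable manifold $\{x=0\}$.

\section{The Dimension of the Stable Set}

We begin with the upper bound, which needs no restriction on the step-size.

\begin{theorem}\label{thm:upper}
Let $f\in C^2(\R^d)$. Then $\dim W_\alpha\le\max\{d-1,\dim\Sigma_\alpha\}$ for every $\alpha>0$. If $f\in C^{2+\beta}$ and $d-1\le s<d$, then
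\begin{equation}\label{eq:upper}
\dim\{\alpha>0:\dim W_\alpha>s\}\le\min\Big\{1,\frac{d-s}{\beta}\Big\}.
\end{equation}
In particular, $\dim W_\alpha\le d-\min\{\beta,1\}$ for almost every $\alpha$.
\end{theorem}

\begin{proof}
Let $x^*$ be a strict saddle. The symmetric matrix $Dg(x^*)$ has spectral radius $\Lambda>1$. Let $P$ be the orthogonal projection onto the eigenspaces of modulus $\Lambda$, and let $\lambda\in[1,\Lambda)$ bound the moduli of the other eigenvalues. Take an open ball about $x^*$ on which $\|Dg-Dg(x^*)\|\le(\Lambda-\lambda)/4$. For two points $x,x'$ of the ball, put $u=|P(x-x')|$ and $v=|(I-P)(x-x')|$. The corresponding quantities for $g(x),g(x')$ satisfy
$$u^+-v^+\ge\Lambda u-\lambda v-\tfrac{\Lambda-\lambda}{2}(u+v)=\tfrac{\Lambda+\lambda}{2}(u-v).$$
If both orbits stay in the ball forever, this forces $u\le v$. So the points whose orbits stay in the ball lie on a Lipschitz graph of dimension at most $d-1$.

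Countably many such balls cover the strict saddles. Hence $W_\alpha$ is covered by the iterated preimages of countably many such graphs. Outside $\Sigma_\alpha$ the map $g$ is a local diffeomorphism, so
\begin{equation}\label{eq:pull}
\dim g^{-1}(S)\le\max\{\dim S,\dim\Sigma_\alpha\}\qquad\text{for every }S\subset\R^d.
\end{equation}
This proves the first claim.

For rationals $a<b$, consider the open set where $\nabla^2f$ has an eigenvalue in $(a,b)$ and none at $a$ or $b$. There, the mean of the eigenvalues in $(a,b)$ is an analytic function of $\nabla^2f$, and so is $\beta$-smooth. Every eigenvalue at every point is the value of one of these countably many functions. It therefore suffices to show that a $\beta$-smooth function $\xi$ on an open set satisfies
$$\dim\{t:\dim\xi^{-1}(t)>s\}\le(d-s)/\beta.$$

Write $\beta=m+\eta$ as above. Let $Z$ be the set where all derivatives of $\xi$ of orders $1,\dots,m$ vanish; it is the whole domain if $m=0$. A point of $\xi^{-1}(t)\setminus Z$ is a regular zero of $\xi-t$ or of one of its derivatives of order less than $m$. Such points form a set of dimension at most $d-1$.

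Now fix a closed cube $Q$ in the domain and divide it into $2^{kd}$ equal cubes. By Taylor's theorem, each cube that meets $Z$ is mapped by $\xi$ into an interval of length $C2^{-k\beta}$. Let $n_k(t)$ count those intervals that contain $t$, and let $T$ be the Borel set on which $\sum_k2^{-ks}n_k(t)$ diverges. For $t\notin T$ we have $\dim(\xi^{-1}(t)\cap Z\cap Q)\le s$. If $\dim T>\theta>(d-s)/\beta$, Frostman's lemma gives a probability measure $\nu$ on $T$ with $\nu(I)\le C|I|^\theta$ for all intervals $I$. But then
$$\int\sum_k2^{-ks}n_k\,d\nu\le C\sum_k2^{k(d-s-\beta\theta)}<\infty,$$
a contradiction. This proves \eqref{eq:upper}. The last claim follows by letting $s$ decrease to $d-\min\{\beta,1\}$ along a sequence.
\end{proof}

\subsection{Sharpness}

The examples are assembled from planar pieces. Fix a smooth function $\psi:\R\to\R$ with these properties:
\begin{itemize}
\item It has exactly three critical points, all non-degenerate and in $(-\frac12,\frac12)$: a local maximum at $0$ and two minima.
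\item $\psi'$ is a negative constant on $(-\infty,-1]$, and $|\psi''|\le\frac12$ on $[-1,1]$.
\item $0\le\psi''\le1$ on $[1,\infty)$, and $\psi''(x)=1$ exactly at $x=2$.
\end{itemize}
Call $F\in C^2(\R^2)$ a \emph{block} if $F(x,y)-\psi(x)$ vanishes for $x\ge-1$ and is bounded together with its gradient, and if
$$\partial_xF<0\ \text{ on }\{x\le-1\},\qquad\sup_{x\le-1}\|\nabla^2F\|_2<1.$$
The following proposition is proved in Section~\ref{sec:block}.

\begin{proposition}\label{prop:block}
Let $\alpha_0\in(1,2)$, $\varepsilon\in(0,1)$ and $\beta,\gamma>0$. Suppose that either
$$\text{\rm(A)}\quad\kappa=0,\ \ \gamma=\beta<1,\qquad\text{or}\qquad\text{\rm(B)}\quad0<\kappa\le\beta,\ \ \gamma+\kappa<1.$$
Then there are a block $F\in C^{2+\beta}$, a compact set $J\subset(1,2)$, and probability measures $\mu_\alpha$, $\alpha\in J$, of dimension at least $2-\gamma-\kappa$, with the following property. For each $\alpha\in J$, with $\mu_\alpha$-probability at least $1-\varepsilon$, gradient descent on $F$ with step-size $\alpha$ reaches $\{x=0\}$ in finitely many steps, and all earlier iterates lie in $(-\infty,-1)\times[0,1]$.

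In case {\rm(A)}, $J$ is an interval with $\alpha_0$ in its interior, and $\mu_\alpha$ does not depend on $\alpha$. In case {\rm(B)}, $\dim J\ge\kappa/\beta$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $L>0$. Each of the following holds for some double well $f$ on $\R^d$ whose gradient has Lipschitz constant exactly $L$.
\begin{itemize}
\item[(1)] $\dim W_\alpha=d-1$ for all $\alpha L\in(0,1]$, and $\dim W_\alpha=d$ for all $\alpha L\in(1,2)$.
\item[(2)] Given $0<\beta<1$: $f\in C^{2+\beta}$, and $\dim W_\alpha\ge d-\beta$ for all $\alpha L\in(1,2)$.
\item[(3)] Given $\beta>0$, $d-1\le s<d$ and $0<\theta<\min\{1,(d-s)/\beta\}$: $f\in C^{2+\beta}$, and $\dim W_\alpha>s$ for all $\alpha$ in a compact subset of $(1/L,2/L)$ of dimension at least $\theta$.
\end{itemize}
In particular, \eqref{eq:upper} cannot be improved for any $\beta$ and $s$.
\end{theorem}

\begin{proof}
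Multiplying $f$ by a constant, we may take $L=1$. It suffices to treat $d=2$. Indeed, adding $|v|^2/4$ in new variables $v\in\R^{d-2}$ replaces $W_\alpha$ by $W_\alpha\times\R^{d-2}$ for all $\alpha\in(0,2)$.

We first show how to place finitely or countably many blocks $F_1,F_2,\dots$ in one double well. Let $\chi:\R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Set
$$G_i(x,y)=\chi(y/T_i)\,\big(F_i(x,y)-\psi(x)\big).$$
For large $T_i\ge4$, the function $\psi+G_i$ is again a block. To see this, note that on $\{x\le-1\}$ its Hessian is $\chi(y/T_i)\nabla^2F_i+O(1/T_i)$, and its $x$-derivative is a convex combination of two negative numbers.

Choose $y_1<y_2<\cdots$ so that the intervals $[y_i-T_i,y_i+T_i]$ are far from $0$ and from each other. If the gaps are long enough, there is a smooth coercive function $\zeta\ge0$ such that $\zeta=0$ near $0$, $y\zeta'(y)\ge0$, $|\zeta''|\le\frac18$, and $\zeta$ equals a constant larger than $i+\sup|G_i|$ on the $i$-th interval. For a small $\eta>0$, define
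$$f(x,y)=\psi(x)+\sum_iG_i(x,y-y_i)+\zeta(y)+\eta\,\chi(x)\frac{y^2}{1+y^2}.$$
The sum is locally finite, so $f$ is $C^2$, and $f\in C^{2+\beta}$ if all the blocks are. It is coercive. Also $\|\nabla^2f\|_2\le1$, with equality exactly on $\{x=2\}$.

We have $\partial_xf\ne0$ for $|x|\ge\frac12$. For $|x|\le\frac12$, the function $f$ is the sum of $\psi(x)$ and a function of $y$ whose only critical point is a non-degenerate minimum at $0$. Hence $f$ is a double well with its saddle at the origin. The line $\{x=0\}$ is invariant. On it, $\partial_yf$ has the sign of $y$ and $|\partial_yf|\le|y|/4$. So this line lies in $W_\alpha$ for all $\alpha\in(0,2)$.

Finally, $\nabla f(x,y_i+y)=\nabla F_i(x,y)$ on $(-\infty,-1)\times[0,1]$. Suppose that $F_i$ comes from Proposition~\ref{prop:block}, and translate its measures by $(0,y_i)$. Then
\begin{equation}\label{eq:glued}
\mu_\alpha(W_\alpha)\ge1-\varepsilon\quad\text{and}\quad\dim W_\alpha\ge2-\gamma-\kappa\qquad\text{for all }\alpha\in J.
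\end{equation}

For (2), cover $(1,2)$ by countably many intervals $J$ from case (A), and use the corresponding blocks. For (1), do this for each $\beta\in\{\frac12,\frac13,\dots\}$ and use all of the blocks together. This gives $\dim W_\alpha=2$ for $1<\alpha<2$. For $\alpha\le1$ we have $\Sigma_\alpha\subset\{x=2\}$, so $\dim W_\alpha=1$ by Theorem~\ref{thm:upper}. For (3), use one block from case (B), with $\kappa=\theta\beta$ and $0<\gamma<d-s-\theta\beta$.
\end{proof}

This gives the exact threshold for sampling measures.

\begin{corollary}\label{cor:sampling}
Let $d\ge2$ and $0<\beta<1$.
\begin{itemize}
\item[(1)] If $f\in C^{2+\beta}$ and $\mu$ has dimension at least $s>d-\beta$, then $\mu(W_\alpha)=0$ for almost every $\alpha$.
\item[(2)] Let $\alpha_0L\in(1,2)$ and $\varepsilon\in(0,1)$. There are a double well $f\in C^{2+\beta}$, whose gradient has Lipschitz constant $L$, and a probability measure $\mu$ of dimension at least $d-\beta$, such that $\mu(W_\alpha)\ge1-\varepsilon$ for every $\alpha$ in a neighborhood of $\alpha_0$.
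\end{itemize}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:upper}. For part (2), apply \eqref{eq:glued} to one block from case (A), and take the product of its measure with the uniform measure on $[0,1]^{d-2}$.
\end{proof}

\subsection{Construction of a Block}\label{sec:block}

We now prove Proposition~\ref{prop:block}. Fix an integer $n\ge3$ with
\begin{equation}\label{eq:n}
\gamma(1+\beta)^{n-2}\ge1.
\end{equation}
The orbits will make one initial step, then $n$ degenerate steps, and then one step onto $\{x=0\}$.

\medskip\noindent\textbf{Step 1: A smooth profile.}
For a large $K$, put $c_{n+1}=-\alpha_0K$ and $c_j=c_{j+1}-\alpha_0K^2$ for $0\le j\le n$. We choose a smooth function $\phi(x)$ which is a block, is quadratic near each $c_j$, and satisfies
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi'(c_j)&=-K^2,&\phi''(c_j)&=1/\alpha_0\qquad(0\le j\le n),\\
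\phi'(c_{n+1})&=-K,\qquad&\phi''(c_{n+1})&=(1+1/K)/\alpha_0.
\end{aligned}
\end{equation}
This is possible because $\alpha_0>1$. For large $K$, the prescribed slopes of $\phi'$ lie in $(-1,1)$, and so do the slopes of its chords between consecutive points of $c_0,\dots,c_{n+1},-1$. We can therefore interpolate by a smooth negative function with slope bounded away from $\pm1$, affine near each $c_j$, and equal to $\psi'$ near $-1$ and near $-\infty$.

With step-size $\alpha_0$, gradient descent on $\phi$ follows $c_0\mapsto c_1\mapsto\dots\mapsto c_{n+1}\mapsto0$. Fix $\ell_0\in(0,1)$ so that the intervals $[c_j-3\ell_0,c_j+3\ell_0]$ are disjoint and lie to the left of $-1$, and so that $\phi$ is quadratic on each of them.

\medskip\noindent\textbf{Step 2: The initializations.}
For a large integer $m$ and all $k\ge1$, set $R_k=(k+1)^m$, $\ell_k=\ell_{k-1}/R_k$, and
$$A_k=\lceil2R_k^\gamma\rceil,\quad B_k=\lceil R_k^\kappa\rceil,\quad Q_k=\lceil2R_k^\beta\rceil,\quad M_k=\Big\lfloor\Big(\frac{R_k}{2A_kB_k}\Big)^{\frac1{n+1}}\Big\rfloor.$$
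Since $\gamma+\kappa<1$, we can fix $m$ so that
\begin{equation}\label{eq:M}
(n+1)\sum_{k\ge1}\frac2{M_k}<\varepsilon.
\end{equation}
Build a Cantor set $Y\subset[0,\ell_0]$ as follows. Inside each interval of generation $k-1$, place $A_kB_kM_k^{n+1}$ closed intervals of length $\ell_k$, at mutual distances at least $\ell_k$. Label them by the tuples of integer digits
$$0\le a_k<A_k,\qquad0\le b_k<B_k,\qquad0\le\omega_{k,j}<M_k\quad(1\le j\le n+1).$$
Each $y\in Y$ is identified with its sequence of digits. For a small parameter $w>0$, define
$$N(y)=c_0+w\sum_k\frac{a_k}{A_1\cdots A_k},\qquad\Phi(y)=\alpha_0+w\sum_k\frac{b_k}{Q_1\cdots Q_k}.$$
The initializations are the points $(N(y),y)$. In case (A), let $J=[\alpha_0-w,\alpha_0+w]$, and call every pair $(y,\alpha)\in Y\times J$ \emph{admissible}. In case (B), let $J=\Phi(Y)$, and call the pairs $(y,\Phi(y))$ admissible.

The parameter $w$ is chosen last, and $o(1)$ refers to uniform convergence as $w\to0$. For $t$ in a bounded range, we write $O_*(t^s)$ for a quantity that is bounded by
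$$C_r\,t^s\big(\log(2+1/t)\big)^{-r}\qquad\text{for every }r\ge0.$$
Until Step 6, all constants are independent of $w$, of $k$, and of the points involved. We have $ck\le\log(1/\ell_k)\le Ck^2$. Hence $O_*(\ell_k^s)$ absorbs every factor that is polynomial in $k$, including powers of $R_k$ and $M_k$.

If $y$ and $y'$ first differ in generation $k$, then $|y-y'|\ge\ell_k$, while $|N(y)-N(y')|\le2^{1-k}(\ell_{k-1}/\ell_0)^\gamma$. The same argument applies to $\Phi$, since $B_k\le Q_k$. Thus
\begin{equation}\label{eq:mod}
N(y)-N(y')=O_*(|y-y'|^\gamma),\qquad\Phi(y)-\Phi(y')=O_*(|y-y'|^\beta).
\end{equation}

\medskip\noindent\textbf{Step 3: Prescribing derivatives.}
The digits $\omega_{k,j}$ determine where the cutoffs will be placed. Call $(x,y)\in\R\times Y$ \emph{$j$-clear} if, for every $k\ge1$, the distance from $x$ to the grid
$$\ell_k\big(\mathbb Z+\omega_{k,j}(y)/M_k\big)$$
is at least $\ell_k/M_k$. For a given $x$, at most two values of $\omega_{k,j}$ violate the $k$-th condition.

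\begin{lemma}\label{lem:interp}
Fix $1\le j\le n+1$. Let $E\subset[c_j-\ell_0,c_j+\ell_0]\times Y$, and let $E'$ be the set of its $j$-clear points. Suppose that $q:E\to\R$ satisfies $q=o(1)$ and
$$q(z')-q(z)=O_*(|z'-z|^\beta).$$
Then there is a compactly supported $h\in C^{2+\beta}(\R^2)$, vanishing for $|x-c_j|\ge2\ell_0$, such that $\|h\|_{C^2}=o(1)$, $\partial_yh=0$ on $\R\times Y$, and $\partial_x^2h=q$ on $E'$. For $z=(x,y)$ and $z'=(x',y')$ in $E'$,
\begin{equation}\label{eq:flat}
\partial_xh(z')-\partial_xh(z)-q(z)(x'-x)=O_*(|z'-z|^{1+\beta}).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] If $E$ and $q$ are invariant under changes of the digits $\omega_{k,i}$ with $i>j$, then $h$ can be chosen so that its restriction to $\R\times Y$ is invariant too.
\item[(ii)] If $p:E\to\R$ satisfies $p=o(1)$ and
$$p(z')-p(z)-q(z)(x'-x)=O_*(|z'-z|^{1+\beta}),$$
then $h$ can be chosen with $\partial_xh=p$ on $E'$.
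\end{itemize}
\end{lemma}

\begin{proof}
A \emph{box} of generation $k$ is a product $D=X\times I$ that meets $E'$, where $I$ is an interval of generation $k$ and $X$ is a cell of the $k$-th grid determined by the digits of $I$. Since $\ell_k\le\ell_{k-1}/M_{k-1}$, for $k\ge2$ all points of $E'\cap D$ lie in a single box $D^-$ of generation $k-1$.

Choose $z_D=(x_D,y_D)\in E'\cap D$, and put
$$v_D=q(z_D)-q(z_{D^-}),\qquad u_D=p(z_D)-p(z_{D^-})-q(z_{D^-})(x_D-x_{D^-}).$$
For $k=1$, omit the terms involving $D^-$. If no $p$ is given, put $u_D=0$. Since $|z_D-z_{D^-}|\le2R_k\ell_k$, we have $v_D=O_*(\ell_k^\beta)$ and $u_D=O_*(\ell_k^{1+\beta})$. Both are also $o(1)$.

Let $\rho_k=\ell_k/(2M_k)\le\ell_k/4$. Take a smooth cutoff $\chi_X$ that is supported in $X$ and equals $1$ at the points of $X$ at distance at least $\rho_k$ from its ends. Take a smooth cutoff $\chi_I$ that equals $1$ within distance $\ell_k/4$ of $I$ and vanishes beyond distance $\ell_k/3$. Their $i$-th derivatives can be bounded by $C_i\rho_k^{-i}$. Define $h=\sum_kH_k$, where
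$$H_k(x,y)=\sum_{D\text{ of generation }k}\chi_X(x)\chi_I(y)\Big(u_D(x-x_D)+\frac{v_D}2(x-x_D)^2\Big).$$
The terms of $H_k$ have disjoint supports, so for each fixed $i$,
$$\|\nabla^iH_k\|_\infty=O_*(\ell_k^{2+\beta-i}).$$
Interpolating between consecutive values of $i$ gives $\|H_k\|_{C^{2+\beta}}=O(k^{-2})$. Hence $h\in C^{2+\beta}$. For each fixed $k$ we have $\|H_k\|_{C^2}=o(1)$, so $\|h\|_{C^2}=o(1)$ by dominated convergence. Every $\chi_I$ is locally constant near $Y$, so $\partial_yh=0$ on $\R\times Y$.

Let $z\in E'$, and let $D$ be its box of generation $k$. The sums telescope:
$$\sum_{i\le k}\partial_x^2H_i(z)=q(z_D),\qquad\sum_{i\le k}\partial_xH_i(z)=p(z_D)+q(z_D)(x-x_D),$$
where the second identity applies when $p$ is given. Letting $k\to\infty$ gives $\partial_x^2h(z)=q(z)$ and (ii).

To prove \eqref{eq:flat}, let $t=|z'-z|$. On the ball $B(z,\rho_k)$, the function $H_k$ is a quadratic polynomial in $x$ alone. So it contributes nothing to the left side of \eqref{eq:flat} when $\rho_k>t$. When $\rho_k\le t$, its contribution is at most
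$$2\|\nabla H_k\|_\infty+t\|\nabla^2H_k\|_\infty=O_*(\rho_k^{1+\beta})+t\,O_*(\rho_k^\beta)=k^{-2}O_*(t^{1+\beta}).$$
Summing over $k$ gives \eqref{eq:flat}.

For (i), choose the pair $(x_D,q(z_D))$ by a fixed rule from the set of pairs $(x,q(z))$ with $z=(x,y)\in E'\cap D$. Changing the digits $\omega_{k,i}$ with $i>j$ changes neither the grids nor these sets of pairs.
\end{proof}

\noindent\textbf{Step 4: The degenerate steps.}
The block will be $F=\phi+h_1+\dots+h_{n+1}$, where $h_j$ comes from Lemma~\ref{lem:interp} with index $j$. For small $w$, any such sum is a block, and $\partial_yF=0$ on $\R\times Y$. For an admissible pair, the iterates are therefore $z_j=(x_j,y)$, where
$$x_0=N(y),\qquad x_{j+1}=x_j-\alpha\,\partial_xF(x_j,y).$$
By induction, $x_j=c_j+o(1)$ for $j\le n+1$. Thus $x_j$ is determined by $h_1,\dots,h_{j-1}$, and we may choose the functions $h_j$ in order.

Suppose that $1\le j\le n$ and that $h_1,\dots,h_{j-1}$ have been chosen. We claim that any two admissible pairs satisfy
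\begin{equation}\label{eq:decode}
\alpha'-\alpha=O_*(|z_j'-z_j|^\beta).
\end{equation}
In case (B) this follows from \eqref{eq:mod}. In case (A), we have $\partial_\alpha x_0=0$, and \eqref{eq:phi} gives, for $i<j$,
$$\partial_\alpha x_{i+1}=\big(1-\alpha\,\partial_x^2F(z_i)\big)\partial_\alpha x_i-\partial_xF(z_i)=K^2+o(1).$$
For fixed $\alpha$, the iterate $x_j$ is a Lipschitz function of the initial point. Hence
$$|\alpha'-\alpha|\le C\big(|x_j'-x_j|+|N(y')-N(y)|+|y'-y|\big).$$
Since $\gamma=\beta<1$, this and \eqref{eq:mod} prove \eqref{eq:decode}.

So $\alpha$ is a well-defined function on the set $E$ of all points $z_j$ that arise from admissible pairs. Apply Lemma~\ref{lem:interp} with $q=1/\alpha-1/\alpha_0$, and call the result $h_j$. Then
\begin{equation}\label{eq:degenerate}
\partial_x^2F(z_j)=1/\alpha\qquad\text{whenever $z_j$ is $j$-clear.}
\end{equation}
Neither $N$ nor admissibility involves the digits $\omega$. Using part (i) of the lemma at each stage, we obtain for $1\le j\le n+1$ that
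\begin{equation}\label{eq:indep}
x_j\text{ does not depend on the digits }\omega_{k,i}\text{ with }i\ge j.
\end{equation}

\medskip\noindent\textbf{Step 5: The last step.}
Consider two admissible pairs whose $j$-th iterates are $j$-clear for all $1\le j\le n$. Put
$$e=|\alpha'-\alpha|+|y'-y|,\qquad\Delta_j=|x_j'-x_j|.$$
Since $\phi$ is quadratic near $c_j$, \eqref{eq:flat} and \eqref{eq:degenerate} give
\begin{equation}\label{eq:grad}
\partial_xF(z_j')-\partial_xF(z_j)=\frac{x_j'-x_j}{\alpha}+O_*\big((\Delta_j+e)^{1+\beta}\big)
\end{equation}
for $1\le j\le n$. When we subtract the two iterations, the term $x_j'-x_j$ cancels:
\begin{equation}\label{eq:rec}
x_{j+1}'-x_{j+1}=-(\alpha'-\alpha)\,\partial_xF(z_j')+O_*\big((\Delta_j+e)^{1+\beta}\big).
\end{equation}
In particular, $\Delta_{j+1}\le C(e+\Delta_j^{1+\beta})$. By \eqref{eq:mod}, $\Delta_1\le Ce^\gamma$. The choice \eqref{eq:n} of $n$ now gives $\Delta_j\le Ce$ for $n-1\le j\le n+1$.

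In both cases $\alpha'-\alpha=O_*(e^\beta)$: in case (A) because $\beta<1$, and in case (B) by \eqref{eq:mod}. Using \eqref{eq:rec} with $j=n-1$ and $j=n$, we find that
\begin{equation}\label{eq:both}
|\alpha'-\alpha|,\ \Delta_n,\ \Delta_{n+1}\quad\text{are each both $O(e)$ and $O_*(e^\beta)$.}
\end{equation}
Write $z=(x,y)$ for $z_{n+1}$, and let $U=-\partial_xF(z_n)=K^2+o(1)$. By \eqref{eq:grad} and \eqref{eq:both}, $U'-U=O_*(e^\beta)$. So \eqref{eq:rec} with $j=n$ becomes
\begin{equation}\label{eq:last}
x'-x=U(\alpha'-\alpha)+O_*(e^{1+\beta}).
\end{equation}
It follows that $|\alpha'-\alpha|\le C|z'-z|+C|\alpha'-\alpha|^{1+\beta}$. Since $|\alpha'-\alpha|\le2w$, the last term can be absorbed when $w$ is small. Therefore
\begin{equation}\label{eq:e}
e\le C|z'-z|.
\end{equation}

Let $E$ be the set of points $z_{n+1}$ arising from the pairs considered in this step. By \eqref{eq:e}, $\alpha$ and $U$ are functions on $E$. Define
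$$p=\frac x\alpha-\phi'(x),\qquad q=\frac1\alpha-\frac{x}{\alpha^2U}-\phi''(c_{n+1}).$$
By \eqref{eq:phi}, both expressions vanish at $(x,\alpha,U)=(c_{n+1},\alpha_0,K^2)$, so both are $o(1)$. The estimates above give $q(z')-q(z)=O_*(e^\beta)$. Since $\phi'$ is affine near $c_{n+1}$, expanding $x/\alpha$ gives
\begin{align*}
p(z')-p(z)-q(z)(x'-x)&=-\frac x{\alpha^2}\Big(\alpha'-\alpha-\frac{x'-x}U\Big)+O\big((\Delta_{n+1}+|\alpha'-\alpha|)^2\big)\\
&=O_*(e^{1+\beta}),
\end{align*}
by \eqref{eq:both} and \eqref{eq:last}. In view of \eqref{eq:e}, Lemma~\ref{lem:interp}(ii) applies. Let $h_{n+1}$ be the resulting function. At every $(n+1)$-clear point of $E$ we then have $\partial_xF=x/\alpha$. Consequently,
\begin{equation}\label{eq:land}
x_{n+2}=0\qquad\text{whenever $z_j$ is $j$-clear for all }1\le j\le n+1.
\end{equation}

\medskip\noindent\textbf{Step 6: Probability and dimension.}
Fix $w$ small enough for the preceding steps and for $J\subset(1,2)$. Given $\alpha\in J$, fix digits $b_k$ that make $(y,\alpha)$ admissible; in case (A) they are all zero. Choose the digits $a_k$ and $\omega_{k,j}$ independently and uniformly, and let $\mu_\alpha$ be the law of $(N(y),y)$. In case (A) this law does not depend on $\alpha$.

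By \eqref{eq:indep}, $x_j$ is independent of $\omega_{k,j}$. So $z_j$ fails to be $j$-clear with probability at most $\sum_k2/M_k$. By \eqref{eq:M} and \eqref{eq:land}, $x_{n+2}=0$ with probability at least $1-\varepsilon$. All earlier iterates lie in $(-\infty,-1)\times[0,1]$.

Next consider a ball $B$ of radius $r\in[\ell_{k+1},\ell_k)$. Its projection to the $y$-axis meets at most three intervals of generation $k$. Each of them has probability at most $\prod_{i\le k}(A_iM_i^{n+1})^{-1}$. Conditionally on such an interval, $N(y)$ is uniform on an interval of length $w/(A_1\cdots A_k)$. Since $M_i^{n+1}\ge cR_i^{1-\gamma-\kappa}$,
$$\mu_\alpha(B)\le\frac{6r}w\prod_{i\le k}M_i^{-(n+1)}\le\frac{C^{k+1}}w\,r\,\ell_k^{1-\gamma-\kappa}\le\frac{C^{k+1}R_{k+1}}w\,r^{2-\gamma-\kappa}.$$
We have $\log(1/r)\ge m\log((k+1)!)$, so $C^{k+1}R_{k+1}$ grows more slowly than every positive power of $1/r$. Thus $\mu_\alpha$ has dimension at least $2-\gamma-\kappa$.

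Finally, in case (B), choose the digits $b_k$ independently and uniformly, and let $\nu$ be the law of $\Phi$. Put $t_k=w/(Q_1\cdots Q_k)$. Different strings $(b_1,\dots,b_k)$ confine $\Phi$ to intervals of length $t_k$ with disjoint interiors. Each string has probability at most $(\ell_k/\ell_0)^\kappa$. An interval of length between $t_{k+1}$ and $t_k$ therefore has $\nu$-measure at most $3(\ell_k/\ell_0)^\kappa$. Since $\log t_{k+1}/\log\ell_k\to\beta$, the measure $\nu$ has dimension at least $\kappa/\beta$, and so does $J$. This completes the proof of Proposition~\ref{prop:block}.\qed

\section{Discussion}

The results of \cite{sm,mb} remove the restriction $\alpha<1/L$ as far as Lebesgue measure is concerned. For Hausdorff dimension, $1/L$ remains the sharp threshold. The objective in Theorem~\ref{thm:main}(1) has a null stable set for almost every step-size by \cite{mb}, yet that set has full dimension throughout $(1/L,2/L)$. What restores a dimension bound is regularity of the Hessian. On the H\"older scale, a Lipschitz Hessian is exactly what is needed to guarantee the bound $d-1$ for almost every step-size.

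\medskip
\textbf{Extensions and Applications}: Let $L_+$ be the bound on the positive eigenvalues of the Hessian used in \cite{sm}. If $\alpha L_+<1$, then $\Sigma_\alpha$ is empty, so every sampling measure of dimension greater than $d-1$ avoids strict saddles. Corollary~\ref{cor:sampling} shows that above $1/L$ no dimension less than $d$ suffices for all $C^2$ objectives, even if the step-size is drawn at random. For a finite staircase schedule with levels $\alpha_1,\dots,\alpha_r$, applying \eqref{eq:pull} at each level bounds the dimension of the stable set by $\max\{d-1,\dim\Sigma_{\alpha_1},\dots,\dim\Sigma_{\alpha_r}\}$.

\medskip
\textbf{Limitations}: The examples are worst-case constructions and say nothing about typical losses. Theorem~\ref{thm:main}(1) uses infinitely many blocks spread over an unbounded region. Finitely many blocks give dimension at least $d-\beta$, for any fixed $\beta\in(0,1)$, on any compact subinterval of $(1/L,2/L)$. In Theorem~\ref{thm:main}(3) the bound \eqref{eq:upper} is approached arbitrarily closely, and we make no claim about equality. The construction needs two coordinates and does not cover $d=1$.

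\begin{thebibliography}{99}
\bibitem{alberti} G. Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.} 100 (1991).
\bibitem{bu} A. S. Besicovitch and H. D. Ursell. Sets of fractional dimensions (V): On dimensional numbers of some continuous curves. \emph{J. London Math. Soc.} 12 (1937).
\bibitem{bhs} P. Bianchi, W. Hachem, and S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. arXiv:2005.08513.
\bibitem{fkr} A. Ferone, M. V. Korobkov, and A. Roviello. On some universal Morse--Sard type theorems. \emph{J. Math. Pures Appl.} 139 (2020).
\bibitem{hkk} P. Haj{\l}asz, M. V. Korobkov, and J. Kristensen. A bridge between Dubovitski\u{\i}--Federer theorems and the coarea formula. \emph{J. Funct. Anal.} 272 (2017).
\bibitem{hps} M. W. Hirsch, C. C. Pugh, and M. Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.
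\bibitem{lee19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.
\bibitem{lee16} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915.
\bibitem{mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{mb} A.-A. Mu\c{s}at and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.
\bibitem{mb2} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
\bibitem{pp} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. arXiv:1605.00405.
\bibitem{sm} H. Schaeffer and S. G. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753.
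\bibitem{whitney} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36 (1934).
\end{thebibliography}

\end{document}
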